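\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PK}{\mathcal{P}_K}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dv}{div}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Adaptive Graph Convolution on Sampled and Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Simple Graph Convolution (ASGC) \citep{CM} fits a $K$-hop filter to a node feature by least squares. It provably removes almost all Gaussian noise when the graph is the \emph{expectation} of a stochastic block model, and this guarantee was conjectured to extend to sampled graphs. We determine the error of ASGC on sampled graphs and show that the conjecture fails: for a feature of nonzero mean, any $K\ge4$ leaves an error of at least half the noise variance $\sigma^2$. We then change one constraint in the least squares problem. The resulting method has a guarantee for \emph{every} graph and \emph{every} signal. Given $\sigma$, its mean squared error on $n$ nodes is within $4(K+1)\sigma^2/n$ of that of the best positive semidefinite $K$-hop filter, and this excess is optimal up to a constant on every graph with more than $K$ distinct eigenvalues. On sampled block models of expected degree $d$, homophilous or heterophilous, it achieves error $O(1/d)$ with no density assumption and no knowledge of $\sigma$. For $1\ll d\ll n$, three hops attain the best leading constant of any polynomial filter of fixed degree.
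\end{abstract}

\section{Introduction}
A cheap way to use a graph in node classification is to filter the node features before passing them to a linear classifier. Simple graph convolution (SGC) \citep{Wu} uses a fixed smoothing filter, which suits graphs whose edges join similar nodes. \citet{CM} introduced ASGC, which learns a polynomial filter for each feature and so can also use edges between dissimilar nodes. Their main theorem says that on a block model with $r$ communities, ASGC with $K\ge r$ hops keeps the community means and reduces the noise variance from $\sigma^2$ to $r\sigma^2/n$.

That theorem is about the expected adjacency matrix, which has rank $r$ and displays the communities exactly. Its authors conjecture an extension to sampled graphs, and argue heuristically that about a $K/n$ fraction of the noise should survive there. Later analyses of sampled graphs \citep{WBF,Chen} concern filters that are fixed in advance, and need expected degree at least of order $\log n$. We ask what can be guaranteed for a filter that is learned from the same feature it denoises, on the graph that is actually observed.

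We first answer this for ASGC (Theorem~\ref{thm:asgc}). Its limiting error is a staircase in $K$, with values $0,\frac12\sigma^2,\frac23\sigma^2,\dots$. With four or more communities and a feature of nonzero mean, it fails to denoise consistently for every $K$ covered by the original theorem. We then introduce Debiased ASGC (DASGC), for which the cost of learning the filter really is of order $K\sigma^2/n$. This holds with no model for the graph or the signal (Theorem~\ref{thm:oracle}), and the order is optimal graph by graph (Theorem~\ref{thm:lower}). On the expected adjacency matrix it gives back the rate $r\sigma^2/n$. On sampled block models it gives a finite-sample bound at every density, together with the optimal leading constant (Theorem~\ref{thm:fsbm}).

\section{Background}
\paragraph{Preliminaries} Let $A$ be the adjacency matrix of an undirected graph on $n$ nodes with nonnegative weights. Let $d_i=(A\one)_i$, $D=\diag(d_i)$ and $S=D^{-1/2}AD^{-1/2}$, where isolated nodes get zero rows and columns. We write $\norm{\cdot}$ for Euclidean and operator norms, so $\norm S\le1$. The observed feature is
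\[
x=f+\eta,\qquad \eta\sim\mathcal N(0,\sigma^2I),\quad\sigma>0,
\]
with $\eta$ independent of the graph. The error of an output $v$ is $\err(v)=\norm{v-f}^2/n$. Let $\PK$ be the real polynomials of degree at most $K\ge1$, and put $L=K+1$. A filter $h\in\PK$ that does not depend on $\eta$ has risk
\[
\mathcal R(h)=\E_\eta\err(h(S)x)=\tfrac1n\left(\norm{f-h(S)f}^2+\sigma^2\tr h(S)^2\right).
\]

\paragraph{Adaptive simple graph convolution} ASGC returns $x_{\rm ASGC}=h(S)x$, where $h\in\PK$ minimizes $\norm{x-h(S)x}^2+R^2h(0)^2$. As in the analysis of \citet{CM}, we take $R=\infty$ unless we say otherwise. Then $x_{\rm ASGC}$ is the projection of $x$ onto $\mathcal K=\operatorname{span}(Sx,\dots,S^Kx)$. In terms of $u=1-h$, ASGC solves
\begin{equation}\label{eq:asgc}
\min_{u\in\PK}\norm{u(S)x}^2\quad\text{subject to}\quad u(0)=1 .
\end{equation}

\section{Methodology}
\paragraph{Debiased ASGC} Let $N$ be either of the two functions
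\[
N_{\rm spec}(u)=\lambda_{\max}(u(S)),\qquad
N_{\rm grid}(u)=\sqrt2\max_{0\le j\le2K}\left|u\!\left(\cos\tfrac{j\pi}{2K}\right)\right| .
\]
Each is a maximum of finitely many linear functions of $u\in\PK$, and each satisfies
\begin{equation}\label{eq:N}
\lambda_{\max}(u(S))\le N(u)\le\sqrt2\max\nolimits_{[-1,1]}|u| .
\end{equation}
For the second choice this uses the inequality $\max_{[-1,1]}|u|\le N_{\rm grid}(u)$ of \citet{EZ}. DASGC replaces \eqref{eq:asgc} by
\begin{equation}\label{eq:dasgc}
\min_{u\in\PK}\norm{u(S)x}^2\quad\text{subject to}\quad \tr u(S)-2L\,N(u)\ge n .
\end{equation}
We assume throughout that $n>3L$, so that large constant polynomials are feasible. The feasible set is a polyhedron, and so is its image under $u\mapsto u(S)x$. Hence the optimal residual $e=u(S)x$ exists and is unique. The two outputs of DASGC are
\[
\hat x=x-e\qquad\text{and}\qquad \hat x_\sigma=x-\frac{n\sigma^2}{\norm e^2}\,e .
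\]
The first needs only $K$. The second adds a James--Stein step for use when $\sigma$ is known. Almost surely $e\neq0$, since $u(S)\ne0$ and $x$ has no zero coordinate in a fixed eigenbasis of $S$.

\paragraph{Intuition} The constraint in \eqref{eq:asgc} is meant to stop a node from predicting its feature from its own noise. But walks can return to their starting point, so $S^2x$ still contains that noise. For a fixed filter the total amount of self-prediction is $\tr h(S)$. Fitting the filter to $x$ adds more, and we will show that the addition is at most $2K\,N(1-h)$. The constraint in \eqref{eq:dasgc} reads $\tr h(S)+2L\,N(1-h)\le0$, so it cancels both contributions.

\paragraph{Further remarks} With $N_{\rm grid}$ no eigendecomposition is needed. The traces of $S,\dots,S^K$ are computed once per graph, at the cost of propagating $n$ vectors. After that each feature costs the same as in ASGC, plus a convex quadratic program with $K+1$ variables and $4K+2$ constraints.

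\section{Motivating Example}
\begin{definition}[Sampled FSBM]
Split $n$ nodes into $r\ge2$ communities of equal size, with indicator vectors $c_1,\dots,c_r$. The entries $A_{ij}=A_{ji}$, $i\le j$, are independent Bernoulli variables, with mean $p$ within a community and $q$ across communities. The signal is $f=\sum_i\mu_ic_i$.
\end{definition}
This is the Featured SBM of \citet{CM}. We allow loops so that $\E A$ is exactly the matrix they study. Put
\[
d=\tfrac nr\,(p+(r-1)q),\qquad \lambda=\frac{p-q}{p+(r-1)q},\qquad \bar\mu=\tfrac1r\textstyle\sum_i\mu_i,\qquad g=f-\bar\mu\one .
\]
The matrix $\bar S=\E A/d$ satisfies $\bar S\one=\one$ and $\bar Sg=\lambda g$, and heterophily means $\lambda<0$. For $\lambda\ne0$, the quadratic
\begin{equation}\label{eq:h2}
h_2(t)=1-(1-t)(1-t/\lambda)
\end{equation}
makes $h_2(\bar S)$ the projection onto the span of the $c_i$. ASGC applied to $\bar S$ returns this projection of $x$, whose expected error is $r\sigma^2/n$.

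Here is an informal account of what changes after sampling. The zero eigenvalues of $\bar S$ spread out, and after multiplication by $\sqrt d$ they follow the semicircle law $\nu$ on $[-2,2]$. The polynomial $u(t)=(1-h_2(t))(1-dt^2/2)$ is feasible in \eqref{eq:asgc} for $K=4$. Once its roots are adjusted slightly, it still annihilates the signal. Its residual, however, contains only a fraction $\int(1-s^2/2)^2\,d\nu(s)=\frac12$ of the noise. Least squares therefore prefers it to $1-h_2$, and the other half of the noise stays in the output. Table~\ref{tab} lists the limits that we prove next.

\begin{table}[h]
\centering
\caption{Limit of $\err/\sigma^2$ on sampled FSBMs when $d\to\infty$ and $d=n^{o(1)}$.}\label{tab}
\smallskip
\begin{tabular}{lccccccc}
\toprule
Hops $K$ & 2&3&4&5&6&7&8\\
\midrule
ASGC, $\bar\mu\ne0$ &0&0&1/2&1/2&2/3&2/3&3/4\\
ASGC, $\bar\mu=0$ &0&1/2&1/2&2/3&2/3&3/4&3/4\\
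DASGC &0&0&0&0&0&0&0\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical Guarantees}
Our asymptotic statements refer to the following \emph{growing-degree regime}. We fix $r$, $K\ge2$, $\sigma$, $\lambda\notin\{0,1\}$, and means $\mu_i$ that are not all equal. We let $n\to\infty$ and $d\to\infty$ with $d=o(n)$. The degree may grow arbitrarily slowly. Limits of random quantities are in probability, and $O_P$, $o_P$ applied to a vector or matrix refer to its norm. Define
\[
V=\frac{\bar\mu^2}4+\frac{\norm g^2}n\left(\frac1{\lambda^2}-\frac34\right)>0,\qquad
\delta=\sqrt{n/d},\qquad \varepsilon=d^{-K-1}+(nd)^{-1/2}=o(1/d).
\]
We need one lemma about the sampled graph, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem}
In the growing-degree regime there are deterministic $\alpha_1\to1$ and $\alpha_2\to\lambda$, a symmetric matrix $S'$, and a projection $P$ onto $r$ orthonormal eigenvectors of $S'$, with the following properties. Both matrices depend only on the graph. With $P_0=I-P$ and $X=\sqrt d\,S'P_0$:
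\begin{enumerate}
\item[(a)] For $k\le K$ and every fixed $\ell$, each of $\norm{(S^k-S'^k)f}$, $\norm{(S^k-S'^k)x}$ and $\norm{S^k-S'^k}_F$ is $O_P(\sqrt n\,d^{-\ell})$.
\item[(b)] $\norm{S'}\le8$, $\norm X=O_P(1)$, $\tr X=O_P(\sqrt d)$, and $\frac1n\tr(X^kP_0)\to\int s^k\,d\nu$ for every $k\ge0$.
\item[(c)] $(S'-\alpha_1)P\one$ and $(S'-\alpha_2)Pg$ are $O_P(\varepsilon\sqrt n)$, and $(S'-\alpha_1)(S'-\alpha_2)P=O_P(\varepsilon)$.
\item[(d)] $P_0\one$ and $P_0g$ are $O_P(\delta)$, and $\norm{P_0f}^2/\delta^2\to V$.
\end{enumerate}
\end{lemma}

Computing means and variances conditionally on the graph gives, for fixed $k$,
\begin{equation}\label{eq:gauss}
P\eta=O_P(1),\qquad \eta^\top X^kP_0\eta=\sigma^2\tr(X^kP_0)+O_P(\sqrt n),\qquad f^\top X^kP_0\eta=O_P(\delta).
\end{equation}
For $u\in\PK$ let $|u|_*^2=\int u(s/\sqrt d)^2\,d\nu(s)$. By equivalence of norms on $\PK$, the coefficients of $s\mapsto u(s/\sqrt d)$ are $O(|u|_*)$, and those of $u$ are $O(d^{K/2}|u|_*)$. So the lemma and \eqref{eq:gauss} give, \emph{uniformly} over $u\in\PK$,
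\begin{align}
u(S)x&=u(S')x+o_P(\sqrt n)|u|_*, & P_0u(S)x&=u(S')P_0\eta+o_P(\sqrt n)|u|_*,\label{eq:u1}\\
\norm{u(S')P_0\eta}^2&=(\sigma^2+o_P(1))\,n|u|_*^2, & \langle u(S')P_0\eta,P_0f\rangle&=O_P(\delta)|u|_* .\label{eq:u2}
\end{align}
Uniformity lets us apply these estimates to polynomials that depend on $\eta$.

\begin{theorem}[Effect of ASGC on Sampled FSBM Networks]\label{thm:asgc}
In the growing-degree regime, let $m=2$ if $\bar\mu\ne0$ and $m=1$ if $\bar\mu=0$. Let $j=\lfloor(K-m)/2\rfloor$.
\begin{enumerate}
\item[(i)] If $d^{K+1-2m}=o(n)$, then $\err(x_{\rm ASGC})\to\sigma^2j/(j+1)$.
\item[(ii)] If $\bar\mu\ne0$ and $K\ge4$, then $\err(x_{\rm ASGC})\ge\sigma^2/2-o_P(1)$, uniformly over $R\in[0,\infty]$.
\item[(iii)] If $\bar\mu\ne0$ and $K\in\{2,3\}$, then $d\cdot\err(x_{\rm ASGC})\to V+\sigma^2(1+1/\lambda)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u_0(t)=(1-t/\alpha_1)(1-t/\alpha_2)$, $e_0=u_0(S)x$ and $a=1+1/\lambda$. Lemma~\ref{lem} gives $Pe_0=O_P(\varepsilon\sqrt n)$ and $P_0e_0=P_0x-aX\eta/\sqrt d+o_P(\delta)$. Since $P\eta=o_P(\delta)$,
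\begin{equation}\label{eq:e0}
x-e_0-f=-P_0f+aX\eta/\sqrt d+o_P(\delta).
\end{equation}
As $x-e_0\in\mathcal K$, the signal $f$ lies within $O_P(\delta)$ of $\mathcal K$. Let $e_K$ be the optimal residual in \eqref{eq:asgc}. It is orthogonal to $\mathcal K$, so $\langle f,e_K\rangle=o_P(n)$ and $\langle x,e_K\rangle=\norm{e_K}^2$. For finite $R$, the best residual with a given value of $h(0)$ is $(1-h(0))e_K$. Thus ASGC returns $x-ce_K$ for some $c\in[0,1]$, with $c=1$ when $R=\infty$. Expanding $\norm{\eta-ce_K}^2$ gives, uniformly in $c$,
\begin{equation}\label{eq:pyth}
\err(x-ce_K)=\sigma^2-(2c-c^2)\norm{e_K}^2/n+o_P(1).
\end{equation}

\emph{Part (i).} By \eqref{eq:pyth} it suffices to show $\norm{e_K}^2/n\to\sigma^2/(j+1)$. The orthonormal polynomials of $\nu$ are the Chebyshev polynomials $U_k(s/2)$. Their squared value at $0$ is $1$ for even $k$ and $0$ for odd $k$. Cauchy--Schwarz in this basis yields
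\begin{equation}\label{eq:chris}
\min\left\{\textstyle\int w^2\,d\nu:\ \deg w\le K-m,\ w(0)=1\right\}=1/(j+1).
\end{equation}
Let $w$ attain this minimum. If $m=2$, take $u(t)=u_0(t)w(\sqrt d\,t)$, for which Lemma~\ref{lem}(c) gives $u(S')Px=O_P(d^{(K-2)/2}\varepsilon\sqrt n)$. If $m=1$, then $f=g$. Take $u(t)=(1-t/\alpha_2)w(\sqrt d\,t)$, for which $u(S')Px=O_P(d^{(K-1)/2}(\varepsilon\sqrt n+1))$. Under the hypothesis on $d$, the bound is $o_P(\sqrt n)$ in each case. Also $u(0)=1$ and $|u|_*^2\to1/(j+1)$. By \eqref{eq:u1} and \eqref{eq:u2}, $\norm{e_K}^2/n\le\sigma^2/(j+1)+o_P(1)$.

Conversely, let $u$ solve \eqref{eq:asgc}. Since $\norm{e_K}\le\norm x$, the same two displays give
\[
|u|_*=O_P(1),\qquad \norm{e_K}^2/n\ge\sigma^2|u|_*^2-o_P(1),\qquad u(S')Px=O_P(\sqrt n).
\]
By Lemma~\ref{lem}(c), each eigenvalue of $S'$ on the range of $P$ is within $o_P(1)$ of $1$ or of $\lambda$. By (c) and (d), the components of $x$ in these two groups are $\bar\mu\one+o_P(\sqrt n)$ and $g+o_P(\sqrt n)$. Hence $u(t_2)=O_P(1)$ at some eigenvalue $t_2\to\lambda$. If $m=2$, then also $u(t_1)=O_P(1)$ at some $t_1\to1$.

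Write $u(t)=\sum_kw_k(\sqrt d\,t)^k$, where $w_0=1$ and every $w_k$ is $O_P(1)$. Dividing $u(t_i)$ by $(\sqrt d\,t_i)^{K-1}$ gives
\[
\sqrt d\,w_Kt_i+w_{K-1}=O_P(d^{-1/2}).
\]
The equation for $t_2$ forces $w_K=o_P(1)$. When $m=2$, the two equations together also force $w_{K-1}=o_P(1)$. Now \eqref{eq:chris} gives $|u|_*^2\ge1/(j+1)-o_P(1)$, as required.

\emph{Part (ii).} For $K=4$ and $m=2$, the hypothesis of (i) is just $d=o(n)$. So $\norm{e_K}^2/n\le\norm{e_4}^2/n\to\sigma^2/2$, and \eqref{eq:pyth} gives the claim.

\emph{Part (iii).} The output is $x-e_0$ plus the projection of $e_0$ onto $\mathcal K$. The space $\mathcal K$ is spanned by the first $K$ of the vectors
\begin{align*}
v_1&=S(S-\alpha_2)x=(1-\lambda)\bar\mu\one+o_P(\sqrt n),\\
v_2&=S(S-\alpha_1)x=\lambda(\lambda-1)g+o_P(\sqrt n),\\
v_3&=\sqrt d\,Su_0(S)x=X\eta+o_P(\sqrt n).
\end{align*}
Their Gram matrix, divided by $n$, converges to a positive diagonal matrix whose third entry is $\sigma^2$. By \eqref{eq:gauss} and the lemma,
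\[
x^\top Xx=O_P(\sqrt d+\sqrt n+n/d)=o_P(n/\sqrt d),\qquad x^\top X^2x=(\sigma^2+o_P(1))n .
\]
The range of $P$ contributes $o_P(n/d)$ to each $\langle e_0,v_i\rangle$. Expanding the remaining part in powers of $X/\sqrt d$ gives $\langle e_0,v_i\rangle=O_P(n/d)$ for $i=1,2$, and
\[
\langle e_0,v_3\rangle=x^\top Xx-(2a+o(1))\,x^\top X^2x/\sqrt d+O_P(n/d)=-(2a\sigma^2+o_P(1))\,n/\sqrt d .
\]
So the projection of $e_0$ is $o_P(\delta)$ for $K=2$, and $-2aX\eta/\sqrt d+o_P(\delta)$ for $K=3$. With \eqref{eq:e0}, this gives $x_{\rm ASGC}-f=-P_0f\pm aX\eta/\sqrt d+o_P(\delta)$. By \eqref{eq:gauss} and the lemma, its squared norm is $(V+a^2\sigma^2+o_P(1))\delta^2$.
\end{proof}

The heuristic of \citet{CM} treats $\mathcal K$ as a fixed $K$-dimensional subspace. Theorem~\ref{thm:asgc} shows that its dependence on $\eta$ changes the retained fraction of noise from $K/n$ to a constant. DASGC accounts for this dependence, and it does so on every graph.

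\begin{theorem}[Effect of DASGC on Arbitrary Networks]\label{thm:oracle}
Fix any graph on $n>3L$ nodes and any $f\in\R^n$. For $h\in\PK$ let
\[
B(h)=\mathcal R(h)+\frac{4L\sigma^2}{n}N(1-h),\qquad \kappa(h)=\frac{\tr h(S)+2L\,N(1-h)}n .
\]
Then $\E\err(\hat x_\sigma)\le B(h)$ for every $h\in\PK$. Moreover $\E\err(\hat x)\le B(h)/(1-\kappa(h))^2$ whenever $\kappa(h)<1$.
\end{theorem}

\begin{proof}
By rotation invariance of the noise we may take $S=\diag(t_1,\dots,t_n)$. Identify $u$ with its coefficient vector $b\in\R^L$. Put $v_i=(1,t_i,\dots,t_i^K)^\top$ and $u_i=u(t_i)=v_i^\top b$. Let $\mathcal C$ be the feasible polyhedron of \eqref{eq:dasgc}. It does not contain $0$. On $\mathcal C$ we have $n\le(n-2L)N(u)$ by \eqref{eq:N}, so $N(u)>0$.

\emph{Regularization.} For $\gamma>0$ let $M(x)=\sum_ix_i^2v_iv_i^\top+\gamma I$. Let $b(x)$ minimize $b^\top M(x)b$ over $\mathcal C$. Denote the minimum by $\rho(x)$ and the corresponding residual by $e_\gamma(x)=(u_ix_i)_i$. Comparison with a fixed feasible point gives $\norm{b(x)}\le C_\gamma(1+\norm x)$. Adding the first-order optimality conditions at $x$ and $x'$ gives
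\[
\gamma\norm{b(x)-b(x')}\le\norm{M(x)-M(x')}\,\norm{b(x')}.
\]
Also $\rho\ge\gamma\operatorname{dist}(0,\mathcal C)^2>0$. Thus $F=e_\gamma$ and $F=e_\gamma/\rho$ are locally Lipschitz, with values and derivatives of polynomial growth. The identity $\E\langle\eta,F(x)\rangle=\sigma^2\E\dv F(x)$ of \citet{Stein} therefore applies to both.

\emph{Divergence.} The unconstrained minimizer $0$ is infeasible. So $b(x)$ lies in the relative interior of a face of $\mathcal C$ of dimension at most $K$, and it is then also the minimizer over the affine hull of that face. The minimizer over a fixed affine space is smooth in $x$. There are finitely many faces, and locally Lipschitz functions that agree on a set have the same derivative almost everywhere on it. Hence, for almost every $x$, we may differentiate with the face held fixed.

Let the columns of $Z$ be a basis for the directions of the face, and let $H=Z(Z^\top MZ)^{-1}Z^\top$, with $H=0$ at a vertex. Differentiating $Z^\top Mb=0$ and $\rho=b^\top Mb$ gives
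\[
\partial_ib=-2x_iu_iHv_i,\qquad \partial_i\rho=2x_iu_i^2 .
\]
The numbers $\ell_i=x_i^2v_i^\top Hv_i$ are nonnegative, and $\sum_i\ell_i\le\tr(HM)\le K$. Using $u_i\le N(u)$ and the constraint, we obtain
\begin{align*}
\dv e_\gamma&=\textstyle\sum_iu_i-2\sum_i\ell_iu_i\ \ge\ \tr u(S)-2K\,N(u)\ \ge\ n+2N(u),\\
\dv\frac{e_\gamma}\rho&=\frac{\dv e_\gamma}\rho-\frac{2\sum_iu_i(u_ix_i)^2}{\rho^2}\ \ge\ \frac{\dv e_\gamma-2N(u)}\rho\ \ge\ \frac n\rho .
\end{align*}
The second line uses $\norm{e_\gamma}^2\le\rho$.

\emph{Risk.} Stein's identity and Jensen's inequality now give
\[
\E\norm{\eta-e_\gamma}^2\le\E\rho-n\sigma^2,\qquad
\E\norm{\eta-n\sigma^2e_\gamma/\rho}^2\le n\sigma^2-n^2\sigma^4\,\E\rho^{-1}\le n\sigma^2-n^2\sigma^4/\E\rho .
\]
Fix $h$ and write $B=B(h)$, $\kappa=\kappa(h)$. Direct expansion shows that
\[
T:=\tfrac1n\E\norm{x-h(S)x}^2=B+\sigma^2(1-2\kappa).
\]
If $\kappa<1$, then $(1-h)/(1-\kappa)$ is feasible, so $T>0$ and $\E\rho\le nT/(1-\kappa)^2+O(\gamma)$.

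Let $\gamma\to0$. For each $x$ we have $\norm e^2\le\norm{e_\gamma}^2\le\rho\to\norm e^2$. Since $e$ is the point of least norm in a convex set containing $e_\gamma$, it follows that $e_\gamma\to e$. By Fatou's lemma,
\begin{align*}
\E\err(\hat x)&\le\frac T{(1-\kappa)^2}-\sigma^2=\frac{B-\sigma^2\kappa^2}{(1-\kappa)^2},\\
\E\err(\hat x_\sigma)&\le\sigma^2-\frac{\sigma^4(1-\kappa)^2}T\le\sigma^2-2\sigma^2(1-\kappa)+T=B .
\end{align*}
If $\kappa\ge1$, then $T\ge0$ implies $B\ge\sigma^2$, and Fatou's lemma still gives $\E\err(\hat x_\sigma)\le\sigma^2$.
\end{proof}

Taking $h=1$ shows that $\hat x_\sigma$ is never worse in expectation than the raw feature, however uninformative the graph is. Taking $N=N_{\rm spec}$ gives
\begin{equation}\label{eq:psd}
\E\err(\hat x_\sigma)\le\inf_{h\in\PK:\ h(S)\succeq0}\mathcal R(h)+\frac{4(K+1)\sigma^2}n .
\end{equation}
For $S=\bar S$, $K=2$ and $h=h_2$, the right side is at most $(r+12)\sigma^2/n$. So the rate of \citet{CM} is a special case. The last term of \eqref{eq:psd} has the right order on each individual graph.

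\begin{theorem}[Cost of Adaptation on Arbitrary Networks]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $S$ have at least $K+1$ distinct eigenvalues, and let $\hat f(x)$ be any estimator, which may use $S$ and $\sigma$. Then there are $f\in\R^n$ and $h\in\PK$ with $0\preceq h(S)\preceq I$ such that
\[
\E\err(\hat f)\ge\mathcal R(h)+c\,(K+1)\sigma^2/n .
\]
\end{theorem}

\begin{proof}
Take $\sigma=1$ and $S=\diag(t_i)$. The vectors $(u(t_i))_i$ with $u\in\PK$ form an $L$-dimensional space containing $\one$. Let the columns of $O\in\R^{n\times L}$ be an orthonormal basis of it. The rows $o_i$ of $O$ satisfy $\ell_i:=\norm{o_i}^2\le1$ and $\sum_i\ell_i=L$.

Let $\xi\sim\mathcal N(0,I_L)$ and $\Omega=\{\norm{O\xi}_\infty\le2\}$. The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures \citep{Sidak}. With Chebyshev's inequality, this gives $\Pr(\Omega)\ge\prod_i(1-\ell_i/4)\ge(3/4)^L$.

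Define a law $\mathbb P$ as follows. Draw $\xi$ conditioned on $\Omega$, and put $u_i=\frac12+\frac18(O\xi)_i\in[\frac14,\frac34]$. Draw $f_i\sim\mathcal N(0,u_i^{-1}-1)$ independently, and set $x=f+\eta$. Let $h\in\PK$ have $h(t_i)=1-u_i$. Then $h(S)x=\E[f\mid x,\xi]$, and therefore
\begin{equation}\label{eq:bayes}
n\,\E_{\mathbb P}\big[\err(\hat f)-\mathcal R(h)\big]=\E_{\mathbb P}\norm{\hat f-h(S)x}^2=\tfrac1{64}\E_{\mathbb P}\norm{YO\xi-a(x)}^2,
\end{equation}
where $Y=\diag(x)$ and $a(x)=4x-8\hat f(x)$.

Under a second law $\mathbb Q$, let $\xi\sim\mathcal N(0,I_L)$ and $x\sim\mathcal N(0,2I)$ be independent. Under $\mathbb P$, the $x_i$ given $\xi$ are independent $\mathcal N(0,1/u_i)$ variables, whose relative entropy from $\mathcal N(0,2)$ is $O((u_i-\frac12)^2)$. Jensen's inequality gives
\[
\E_{\mathbb P}\norm\xi^2\le4\log\E_{\mathbb P}e^{\norm\xi^2/4}\le4\log\big(2^{L/2}(4/3)^L\big).
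\]
By the chain rule, the two laws of $(\xi,x)$ satisfy $\mathrm{KL}(\mathbb P\|\mathbb Q)\le C_1L$ for an absolute constant $C_1$.

For $t>0$ let $\mathcal A=\{\norm{YO\xi-a(x)}^2\le L/t\}$ and $w_i=1+2tx_i^2$. Markov's inequality and a Gaussian integral over $\xi$, which is largest when $a(x)=0$, give
\[
\mathbb Q(\mathcal A)\le e^L\,\E_{\mathbb Q}e^{-t\norm{YO\xi-a(x)}^2}\le e^L\,\E_{\mathbb Q}\det\big(\textstyle\sum_iw_io_io_i^\top\big)^{-1/2}.
\]
If $z_1,\dots,z_L$ is an orthonormal eigenbasis of the last matrix, concavity shows that its log-determinant is
\[
\textstyle\sum_k\log\sum_iw_i\langle o_i,z_k\rangle^2\ge\sum_i\ell_i\log w_i .
\]
By independence, $\ell_i\le1$ and Jensen's inequality, $\mathbb Q(\mathcal A)\le(e\,\E_{\mathbb Q}w_1^{-1/2})^L$. This is at most $e^{-2(C_1+1)L}$ when $t$ is a large absolute constant. Data processing then gives
\[
\mathbb P(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal A))}\le\frac12 .
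\]
So \eqref{eq:bayes} is at least $L/(128t)$, and some pair $(f,h)$ satisfies the claim with $c=1/(128t)$.
\end{proof}

We now return to block models. Theorem~\ref{thm:oracle} holds conditionally on the graph, so it remains only to exhibit one good filter.

\begin{theorem}[Effect of DASGC on Sampled FSBM Networks]\label{thm:fsbm}
Let $x_{\rm DASGC}$ be either $\hat x$ or $\hat x_\sigma$.
\begin{enumerate}
\item[(i)] There is an absolute constant $C$ such that, for every sampled FSBM with $p\ne q$ and every $K\ge2$ with $n\ge48L/|\lambda|$,
\[
\E\err(x_{\rm DASGC})\le C\left(\frac{\norm f^2/n+\sigma^2}{\lambda^2d}+\frac{K\sigma^2}{|\lambda|n}\right).
\]
\item[(ii)] In the growing-degree regime, $\inf_{h\in\PK}d\cdot\err(h(S)x)\ge V-o_P(1)$. If $K\ge3$, then
\[
d\cdot\err(x_{\rm DASGC})\to V .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (i).} We first show that, for every fixed vector $v$,
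\begin{equation}\label{eq:second}
\E\norm{(S-\bar S)v}^2\le12\norm v^2/d,\qquad \E\tr S^2\le2n/d .
\end{equation}
The first bound is trivial if $d<1$, so let $d\ge1$. With $T=\diag(\sqrt{d_i/d})$ we have $TST=A/d$, and hence
\[
(S-\bar S)v=S(I-T)v+(I-T)STv+(A/d-\bar S)v .
\]
Since $(1-T_{ii})^2\le(d_i-d)^2/d^2$, the first term has mean square at most $\norm v^2/d$. So does the third, by independence within each row. For the second, Cauchy--Schwarz gives $(STv)_i^2\le\sum_jA_{ij}v_j^2/d$, and we have $\E[A_{ij}(d_i-d)^2]\le(d+1)\E A_{ij}$. Its mean square is thus at most $2\norm v^2/d$. The first bound follows because $(2+\sqrt2)^2<12$. For the other bound, use
\[
\tr S^2\le\sum_{i:\,d_i>0}\sum_j\frac{A_{ij}}{d_i^2}\le\sum_i\frac2{1+d_i},\qquad
\E\frac1{1+d_i}=\int_0^1\E t^{d_i}\,\mathrm dt\le\int_0^1e^{-d(1-t)}\,\mathrm dt\le\frac1d .
\]

Now take $h_2$ from \eqref{eq:h2}. On $[-1,1]$ we have $|h_2(t)|\le3|t|/|\lambda|$ and $|1-h_2(t)|\le4/|\lambda|$, so $N(1-h_2)\le6/|\lambda|$. Applying the two factors of $1-h_2$ in the appropriate order to $\bar\mu\one$ and to $g$ gives
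\[
\norm{f-h_2(S)f}\le\tfrac2{|\lambda|}\left(\norm{(S-\bar S)\bar\mu\one}+\norm{(S-\bar S)g}\right).
\]
By \eqref{eq:second},
\[
\E\,\tfrac1n\tr h_2(S)^2\le\frac{18}{\lambda^2d},\qquad
\E B(h_2)\le\frac{96\norm f^2/n+18\sigma^2}{\lambda^2d}+\frac{24L\sigma^2}{|\lambda|n}.
\]
Theorem~\ref{thm:oracle} gives the claim for $\hat x_\sigma$, and it also shows that $B(h_2)\ge0$.

For $\hat x$, consider the event $\tr h_2(S)\le n/4$. On it $\kappa(h_2)\le\frac12$, so $\E_\eta\err(\hat x)\le4B(h_2)$. By Cauchy--Schwarz and Markov's inequality, its complement has probability at most $288/(\lambda^2d)$. On the complement we apply Theorem~\ref{thm:oracle} with $h=0$, which gives $\E_\eta\err(\hat x)\le2\norm f^2/n+12L\sigma^2/n$. Averaging over the graph proves (i).

\emph{Part (ii).} By \eqref{eq:u1}, uniformly over $h\in\PK$,
\[
\norm{h(S)x-f}\ge\norm{h(S')P_0\eta-P_0f}-o_P(\sqrt n)|h|_* .
\]
By \eqref{eq:u2} and Lemma~\ref{lem}(d), the square of the first norm on the right is $(1+o_P(1))(n\sigma^2|h|_*^2+V\delta^2)$. Here the cross term is absorbed using $\delta|h|_*\le(n|h|_*^2+\delta^2)/\sqrt n$. The subtracted term is of smaller order than this norm, which proves the lower bound.

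For the upper bound, choose $h(t)=t^2(b_0+b_1t)$ with $h(\alpha_1)=h(\alpha_2)=1$. Its coefficients are bounded, and $(t-\alpha_1)(t-\alpha_2)$ divides $1-h$. Lemma~\ref{lem} gives
\[
f-h(S)f=P_0f+o_P(\delta),\qquad \tr h(S)^2=O_P(1+n/d^2).
\]
So $d\,B(h)\to V$ and $\kappa(h)\to0$. By Theorem~\ref{thm:oracle}, $Y=d\cdot\err(x_{\rm DASGC})$ satisfies $\E_\eta Y\le V+o_P(1)$. Both outputs are polynomials in $S$ of degree at most $K$ applied to $x$, so the lower bound and bounded convergence give $\E(V-Y)_+\to0$. Hence $\E_\eta|Y-V|=\E_\eta(Y-V)+2\E_\eta(V-Y)_+=o_P(1)$.
\end{proof}

The infimum in (ii) allows coefficients chosen with knowledge of both $f$ and $\eta$. Thus the rate $1/n$ of the expected graph is unattainable by any fixed number of hops when $1\ll d\ll n$, and $V/d$ takes its place. For $\bar\mu\ne0$ and $\lambda\ne-1$, Theorem~\ref{thm:asgc} shows that ASGC misses this optimum for every $K\ge2$.

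\section{Related Work}
\paragraph{Graph convolution on block models} \citet{BFJ} study the linear separability produced by one convolution on a sampled contextual block model. \citet{VA} analyze the signal-to-noise ratio of deeper polynomial architectures. The bounds closest to Theorem~\ref{thm:fsbm} are those of \citet{WBF}, for powers of an adjacency matrix with its leading direction removed. For $d\gtrsim\log^2n$, their bounds saturate at order $1/(\lambda^2d)$ without degree normalization and $\log n/(\lambda^2d)$ with it. \citet{Chen} treat the normalized matrix with several classes, assuming $\lambda^2d\gtrsim K^2\log n$, and their bound also contains the factor $\log n$. Theorem~\ref{thm:fsbm} has no logarithm and no density assumption, identifies the leading constant, and applies to a learned filter. Those two papers also prove exact classification results and exploit growing depth for very noisy features, which we do not pursue.

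\paragraph{Krylov methods} Problem~\eqref{eq:asgc} is the one solved by the MINRES algorithm. \citet{PT} and \citet{DT} analyze MINRES on sample covariance and spiked covariance matrices through orthogonal polynomials, and \eqref{eq:chris} uses the same classical correspondence. Our setting also requires control of a sparse, degree-normalized matrix and of the splitting of its repeated outlier eigenvalue.

\paragraph{Adaptive linear smoothing} Trace-zero smoothers, and their link with generalized cross-validation and Stein shrinkage, go back to \citet{Li}. \citet{BL} fit linear combinations of denoisers by Stein's unbiased risk estimate. \citet{TR} study the extra degrees of freedom caused by such tuning, and computing a divergence face by face is familiar from \citet{MW}. DASGC builds on these ideas by putting a bound on the extra degrees of freedom inside a convex constraint. Oracle inequalities with leading constant one for aggregating affine estimators are due to \citet{DS} and \citet{Bellec}. A direct application of the latter to all bounded $K$-hop filters would need a net of size exponential in $K$. \citet{Peng} obtains the minimax rate of linear aggregation with a truncated Mallows rule, for bounded signals and a restricted class of dictionaries. Our results use the fact that the powers of $S$ commute. In return they hold for every spectrum and every signal with the explicit constant $4$, have a version that does not use $\sigma$, and come with a lower bound for each graph.

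\section{Conclusion}
The guarantee for ASGC on the expected block model does not carry over to sampled graphs, because its least squares step fits the noise through returning walks. Changing one constraint gives a filter that competes with the best polynomial filter on any graph at optimal cost, and that attains the optimal error $V/d$ on sampled block models. This last optimality is among polynomial filters of fixed degree in $S$, and it does not restrict methods that first cluster the nodes. Our analysis assumes isotropic Gaussian noise, and we have not evaluated DASGC on classification benchmarks.

\begin{thebibliography}{99}\small
\bibitem[Baranwal et~al.(2021)]{BFJ} A.~Baranwal, K.~Fountoulakis, and A.~Jagannath. Graph convolution for semi-supervised classification: Improved linear separability and out-of-distribution generalization. \emph{ICML}, 2021.
\bibitem[Bellec(2018)]{Bellec} P.~C. Bellec. Optimal bounds for aggregation of affine estimators. \emph{Ann. Statist.}, 46, 2018.
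\bibitem[Blu and Luisier(2007)]{BL} T.~Blu and F.~Luisier. The SURE-LET approach to image denoising. \emph{IEEE Trans. Image Process.}, 16, 2007.
\bibitem[Chanpuriya and Musco(2022)]{CM} S.~Chanpuriya and C.~Musco. Simplified graph convolution with heterophily. arXiv:2202.04139, 2022.
\bibitem[Chen et~al.(2026)]{Chen} Q.~Chen, W.~Li, M.~Qin, and J.~Hou. A spectral theory of normalized corrected GNN propagation. arXiv:2606.23572, 2026.
\bibitem[Chin(2021)]{Chin} C.~W. Chin. Necessary and sufficient conditions for convergence to the semicircle distribution. arXiv:2105.09519, 2021.
\bibitem[Dalalyan and Salmon(2012)]{DS} A.~Dalalyan and J.~Salmon. Sharp oracle inequalities for aggregation of affine estimators. \emph{Ann. Statist.}, 40, 2012.
\bibitem[Ding and Trogdon(2021)]{DT} X.~Ding and T.~Trogdon. The conjugate gradient algorithm on a general class of spiked covariance matrices. arXiv:2106.13902, 2021.
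\bibitem[Ehlich and Zeller(1964)]{EZ} H.~Ehlich and K.~Zeller. Schwankung von Polynomen zwischen Gitterpunkten. \emph{Math. Z.}, 86, 1964.
\bibitem[G\"otze et~al.(2015)]{GNT} F.~G\"otze, A.~Naumov, and A.~Tikhomirov. Limit theorems for two classes of random matrices with dependent entries. \emph{Theory Probab. Appl.}, 59, 2015.
\bibitem[Le et~al.(2017)]{LLV} C.~M. Le, E.~Levina, and R.~Vershynin. Concentration and regularization of random graphs. \emph{Random Structures Algorithms}, 51, 2017.
\bibitem[Li(1985)]{Li} K.-C. Li. From Stein's unbiased risk estimates to the method of generalized cross validation. \emph{Ann. Statist.}, 13, 1985.
\bibitem[Meyer and Woodroofe(2000)]{MW} M.~Meyer and M.~Woodroofe. On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist.}, 28, 2000.
\bibitem[Paquette and Trogdon(2020)]{PT} E.~Paquette and T.~Trogdon. Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices. arXiv:2007.00640, 2020.
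\bibitem[Peng(2026)]{Peng} J.~Peng. Optimal rates for aggregation of affine estimators. arXiv:2609.07166, 2026.
\bibitem[\v{S}id\'ak(1967)]{Sidak} Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62, 1967.
\bibitem[Stein(1981)]{Stein} C.~Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9, 1981.
\bibitem[Tibshirani and Rosset(2019)]{TR} R.~J. Tibshirani and S.~Rosset. Excess optimism: How biased is the apparent error of an estimator tuned by SURE? \emph{J. Amer. Statist. Assoc.}, 114, 2019.
\bibitem[Vinas and Amini(2024)]{VA} L.~Vinas and A.~A. Amini. Sharp bounds for poly-GNNs and the effect of graph noise. arXiv:2407.19567, 2024.
\bibitem[Wang et~al.(2024)]{WBF} R.~Wang, A.~Baranwal, and K.~Fountoulakis. Analysis of corrected graph convolutions. arXiv:2405.13987, 2024.
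\bibitem[Wu et~al.(2019)]{Wu} F.~Wu, A.~Souza, T.~Zhang, C.~Fifty, T.~Yu, and K.~Weinberger. Simplifying graph convolutional networks. \emph{ICML}, 2019.
\end{thebibliography}

\section{Appendix}
\subsection{Spectral Structure of Sampled FSBMs}\label{app}
We prove Lemma~\ref{lem}. Besides standard inequalities, we use two published results.

\paragraph{Concentration} \citep[Theorem~2.1]{LLV}. Consider a random graph with independent edges, and let $d_*=n\max_{ij}\E A_{ij}$. With probability at least $1-1/n$ the following holds. If the edges incident to any set of at most $10n/d_*$ nodes are deleted, and the resulting adjacency matrix $A'$ has maximum degree $d'$, then $\norm{A'-\E A}\le C(\sqrt{d_*}+\sqrt{d'})$. Loops change this norm by at most $1$.

\paragraph{Semicircle law} (\citealp[Corollary~1]{GNT}; see also \citealp[Theorem~1.4]{Chin}). Let $W$ be symmetric, with independent centered entries on and above the diagonal. Suppose that, uniformly, the entries are $o(1)$, their variances are $O(1/n)$, and the variances in each row sum to $1+o(1)$. Then the empirical spectral distribution of $W$ converges weakly to $\nu$ in probability.

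\begin{proof}[Proof of Lemma~\ref{lem}]
Fix a Lipschitz function $\psi:[0,\infty)\to[0,2]$ that equals $t^{-1/2}$ on $[\frac12,\frac32]$ and vanishes on $[2,\infty)$. Put
\[
\psi_i=\psi(d_i/d),\qquad\Psi=\diag(\psi_i),\qquad W=(A-\E A)/\sqrt d,\qquad Q=\sqrt{r/n}\,(c_1,\dots,c_r),
\]
and define
\begin{equation}\label{eq:Sp}
S'=\Psi A\Psi/d=\Psi\bar S\Psi+\Psi W\Psi/\sqrt d .
\end{equation}
This matrix is nonnegative with row sums at most $8$, so $\norm{S'}\le8$. Let $U\in\R^{n\times r}$ hold orthonormal eigenvectors for its $r$ eigenvalues of largest modulus. Write $S'U=U\Lambda$ and $P=UU^\top$. Let $\Pi$ be the coordinate projection onto $\{i:d_i\le2d\}$, so that $\Psi=\Psi\Pi$.

By independence within a row, $\E(\sum_jW_{ij}^2)^2=O(1)$, and $\E(Wv)_i^4=O(1)$ for deterministic $v$ with bounded entries. Since $d_i/d-1=(W\one)_i/\sqrt d$,
\begin{equation}\label{eq:psi}
\E(\psi_i-1)^4=O(d^{-2}),\qquad \psi_i-1=-\frac{(W\one)_i}{2\sqrt d}+O\!\left(\frac{(W\one)_i^2}d\right).
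\end{equation}

\emph{Part (a).} Call a quantity negligible if it is $O_P(nd^{-\ell})$ for every $\ell$. Let $\mathcal B=\{i:|d_i-d|>d/2\}$. Chernoff's bound gives $\Pr(i\in\mathcal B)\le2e^{-d/12}$, so $\sum_{\mathcal B}(1+d_i)$ is negligible by Cauchy--Schwarz and Markov's inequality. Let $\mathcal B^+$ be the set of nodes within distance $K$ of $\mathcal B$. After its first node, a shortest path from $\mathcal B$ visits only nodes of degree at most $2d$. Hence
\[
\textstyle\sum_{\mathcal B^+}(1+d_i)=O(d^{K+1})\sum_{\mathcal B}(1+d_i)
\]
is negligible too.

For $1\le k\le K$, the rows of $S^k$ and $S'^k$ agree outside $\mathcal B^+$. All rows of both matrices have bounded Euclidean norm. Also $|(S'^kf)_i|\le8^k\norm f_\infty$, and $|(S^kf)_i|\le\sqrt{d_i}\,\norm f_\infty$ because $S^k=D^{1/2}(D^{-1}A)^kD^{-1/2}$ on non-isolated nodes. So $\norm{S^k-S'^k}_F^2$ and $\norm{(S^k-S'^k)f}^2$ are negligible. The bound for $x$ follows from $\E_\eta\norm{(S^k-S'^k)\eta}^2=\sigma^2\norm{S^k-S'^k}_F^2$.

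\emph{Part (b).} Here $d_*\le rd$, and the number of nodes of degree above $2d$ is negligible. The concentration theorem with $A'=\Pi A\Pi$ gives $\norm{\Pi W\Pi}=O_P(1)$. By \eqref{eq:psi}, $\norm{(\Psi-I)Q}_F=O_P(d^{-1/2})$. The range of $\bar S$ is that of $Q$, and its nonzero eigenvalues are $1$ and $\lambda$. So \eqref{eq:Sp} and the inequalities of Weyl and Davis--Kahan give
\begin{equation}\label{eq:DK}
S'-\bar S=O_P(d^{-1/2}),\qquad X=O_P(1),\qquad P-QQ^\top=O_P(d^{-1/2}).
\end{equation}
Since $\E\tr S'\le4np/d\le4r$ and $|\tr S'P|\le8r$, we get $\tr X=O_P(\sqrt d)$.

The semicircle law applies to $W$, because $d\to\infty$ and $p,q\to0$. By Cauchy--Schwarz and \eqref{eq:psi},
\[
\E\norm{\Psi W\Psi-W}_F^2\le C\,\E\textstyle\sum_i(\psi_i-1)^2\sum_jW_{ij}^2=O(n/d).
\]
Moreover $X-\Psi W\Psi$ has rank at most $2r$. By the Hoffman--Wielandt inequality and interlacing, the spectral distribution of $X$ also converges to $\nu$. Its moments converge because $\norm X=O_P(1)$.

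\emph{Part (c).} The idea is that symmetry between the communities keeps the $r-1$ eigenvalues near $\lambda$ much closer to each other than \eqref{eq:DK} would suggest. Let $M_k=Q^\top S'^kQ$ for fixed $k$.

Toggling an edge changes its own entry of $S'$ by $O(1/d)$. It changes $\psi_i$ only at its endpoints, by $O(1/d)$, and only if that endpoint has degree at most $2d+1$. So the absolute changes of all entries of $S'$ sum to $O(1/d)$. Telescoping the $k$-th power and using the bound on row sums, we see that $c_i^\top S'^kc_j$ changes by $O(1/d)$. The edge variances sum to at most $nd$. The Efron--Stein inequality therefore gives $\operatorname{Var}(c_i^\top S'^kc_j)=O(n/d)$, that is,
\[
M_k=\E M_k+O_P((nd)^{-1/2}).
\]
The law of the graph is invariant under permutations of the communities. So $\E M_k=a_kJ+b_k(I-J)$, where $J$ is the $r\times r$ matrix with all entries $1/r$. By \eqref{eq:DK} and bounded convergence, $a_k\to1$ and $b_k\to\lambda^k$.

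Take $k=2K+2$, $\alpha_1=a_{k+1}/a_k$, $\alpha_2=b_{k+1}/b_k$ and $\Gamma=\alpha_1J+\alpha_2(I-J)$. Then $M_{k+1}=M_k\Gamma+O_P(\varepsilon)$. With $G=U^\top Q$, we also have $M_l=G^\top\Lambda^lG+O_P(d^{-l/2})$ for $l=k,k+1$. Hence $G^\top\Lambda^k(\Lambda G-G\Gamma)=O_P(\varepsilon)$. By \eqref{eq:DK}, $G$ and $\Lambda$ have bounded inverses with probability tending to one, so
\[
\Lambda G-G\Gamma=O_P(\varepsilon).
\]
The vectors $Q^\top\one$ and $Q^\top g$ are eigenvectors of $\Gamma$ with eigenvalues $\alpha_1$ and $\alpha_2$. Applying the last display to them gives the first two claims. Since $(\Gamma-\alpha_1)(\Gamma-\alpha_2)=0$, it also gives $(\Lambda-\alpha_1)(\Lambda-\alpha_2)G=O_P(\varepsilon)$, which is the third.

\emph{Part (d).} The first claim follows from \eqref{eq:DK}. Let $\tilde f=\bar\mu\one+g/\lambda$, so that $\bar S\tilde f=f$. As $S'P_0\tilde f=O_P(\delta/\sqrt d)$,
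\[
P_0f=-P_0(S'-\bar S)\tilde f+o_P(\delta).
\]
By \eqref{eq:Sp},
\[
(S'-\bar S)\tilde f=\Psi W\Psi\tilde f/\sqrt d+(\Psi-I)f+\Psi\bar S(\Psi-I)\tilde f .
\]
We treat these three terms from last to first. We have $P_0\Psi\bar S=O_P(d^{-1/2})$ and $(\Psi-I)\tilde f=O_P(\delta)$, so the third term contributes $o_P(\delta)$ to $P_0f$. By \eqref{eq:psi}, the second equals $-\diag(f)W\one/(2\sqrt d)+o_P(\delta)$. For the first, put $v=(I-\Pi)\tilde f$ and write
\[
\Psi W\Psi\tilde f-W\tilde f=(\Psi-I)W\tilde f+\Psi(\Pi W\Pi)(\Psi-I)\tilde f-\Psi\Pi Wv .
\]
The first two terms on the right are $O_P(\delta)$, by the fourth moment bounds and by $\norm{\Pi W\Pi}=O_P(1)$. The last has negligible squared norm, because $v$ is bounded and supported on $\mathcal B$, while $\norm{\Pi Av}^2\le2d\sum_jd_jv_j^2$ and $\norm{(\E A)v}\le d\norm v$. Altogether,
\[
P_0f=-P_0z/\sqrt d+o_P(\delta),\qquad z_i=\textstyle\sum_jW_{ij}(\tilde f_j-f_i/2).
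\]

Since $\operatorname{Var}W_{ij}=(1+o(1))\bar S_{ij}$ uniformly, and $\bar S$ is doubly stochastic,
\[
\tfrac1n\E\norm z^2=\tfrac{1+o(1)}n\left(\norm{\tilde f}^2-f^\top\bar S\tilde f+\tfrac14\norm f^2\right)=\tfrac{1+o(1)}n\left(\norm{\tilde f}^2-\tfrac34\norm f^2\right)\to V .
\]
For $i\ne j$, the variables $z_i$ and $z_j$ share only the entry $W_{ij}$, so $\operatorname{Cov}(z_i^2,z_j^2)=O(\E W_{ij}^4)=O(1/(nd))$. Also $\E z_i^4=O(1)$. Hence $\norm z^2/n\to V$ by Chebyshev's inequality. Finally, each coordinate of $Q^\top z$ is centered with variance $O(1)$, so \eqref{eq:DK} gives $Pz=o_P(\sqrt n)$. Therefore $\norm{P_0f}^2/\delta^2\to V$.
\end{proof}

\end{document}
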